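# On the Number of Active Indices in Estimates of Fréchet Subdifferential for Supremum of Continuous Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known estimates approximate a Fréchet subgradient of the supremum of an arbitrary family by means of finitely many nearly active functions. Their number is at most $d+1$ in $\mathbb R^d$; in infinite dimensions it is unbounded. We show that, for continuous functions on an Asplund space, this number is controlled by the codimension of the kink. If the supremum is differentiable at a point along a smooth surface of codimension $m$, then the nonconvex estimate holds there with $m+1$ indices, and its outer weak\* closure may be replaced by the norm closure. In a separable Asplund space, with no assumption on the supremum, $k$ indices suffice outside a set that is missed by a generic continuous map of any compact $(k-1)$-dimensional polyhedron. In $\mathbb R^d$ this set has covering dimension at most $d-k$. The bound is sharp, and it fails for the Hausdorff dimension even for finite families of Lipschitz functions.

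**Keywords:** supremum of continuous functions, Fréchet subdifferential, active indices, Asplund space, covering dimension

**MSC:** 49J52, 49J53, 54F45, 90C34

## Introduction

Let continuous functions $f_\gamma:\mathbb X\to\mathbb R$ $(\gamma\in\Gamma)$ on an Asplund space $\mathbb X$ be given, with no structure on the set $\Gamma$. Put
$$f(x)=\sup_{\gamma\in\Gamma}f_\gamma(x).$$
By the results of Ledyaev and Treiman [11], Mordukhovich and Nghia [14], Pérez-Aros [15], and Khlopin [10], a Fréchet subgradient of $f$ is approximated by convex combinations of subgradients of nearly active $f_\gamma$. This article asks how many of the $f_\gamma$ are needed.

In $\mathbb R^d$ the Carathéodory theorem gives $d+1$, as it does in the convex theory [9]; see [10, Remark 1]. For affine $f_\gamma$ and finite $f$ much more is true. The number $d$ may be replaced by the dimension of the subdifferential of $f$. By the Anderson–Klee theorem [3], $k$ functions then suffice outside a set of $\sigma$-finite $(d-k)$-dimensional measure. This is a form of the Gibbs phase rule.

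That argument breaks down for a general family. The subgradients of the $f_\gamma$ may stay far from the subdifferential of $f$, and the dimension of the latter no longer bounds the number of indices.

We prove that the phase rule nevertheless holds for every family of continuous functions on a separable Asplund space, provided that codimension is understood topologically. We also prove a pointwise version in every Asplund space. Both results concern the nonconvex estimate [10, (2.11)], in which all the chosen functions take the same value at one point. The metric form of the phase rule turns out to be false, already for finitely many Lipschitz functions.

The proof does not use the Carathéodory theorem. If no $k$ of the functions account for a subgradient, then the maximum of any $k$ of them has an ascending flow, built like the pseudo-gradient flows of [4]. We compose these flows along the flags of a triangulation, as in proofs of the nerve theorem. This raises $f$ simultaneously on a whole $(k-1)$-dimensional polyhedron. The counterexample uses sets with restricted digits, a standard device for avoiding configurations (cf. [12]).

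Section 1 fixes the notation and recalls two known facts. Section 2 states Theorem 1, shows the role of its assumptions, and compares it with earlier results. The proof occupies Section 3.

## 1. Basic Definitions and Preliminaries

The closed unit balls of a real Banach space $\mathbb X$ and of its dual are $B$ and $B^*$. The symbols $\operatorname{co}$, $\operatorname{cl}$, and $\operatorname{cl}^{w^*}$ stand for the convex hull, the norm closure, and the weak\* closure. A separable Banach space is Asplund exactly when its dual is separable.

If $g:\mathbb X\to\mathbb R\cup\{+\infty\}$ is finite at $x$, its Fréchet subdifferential $\hat\partial g(x)$ consists of all $\zeta\in\mathbb X^*$ with
$$g(x+h)\ge g(x)+\zeta h-o(\|h\|).$$
Otherwise $\hat\partial g(x)=\varnothing$.

A *surface of codimension $m$ through $\hat x$* is a set
$$S=\{\hat x+v+\psi(v)\mid v\in V,\ \|v\|\le\rho\}.\tag{1.1}$$
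Here $\rho>0$, $\mathbb X=V\oplus L$ with $V$ closed and $\dim L=m$, and $\psi$ is a continuous map into $L$ with $\|\psi(v)\|\le C\|v\|$ for some constant $C$. A $C^1$ submanifold of codimension $m$ contains such a surface through each of its points.

A *polyhedron* is a space homeomorphic to a finite simplicial complex. A closed set $Z\subset\mathbb X$ is a *$Z_n$-set* (cf. [16]) if every continuous map of a polyhedron of dimension at most $n$ into $\mathbb X$ is a uniform limit of continuous maps that miss $Z$. Thus the $Z_0$-sets are the closed nowhere dense sets, and a closed subspace is a $Z_{k-1}$-set exactly when its codimension is at least $k$. We write $\dim$ for the covering dimension and $\dim_H$ for the Hausdorff dimension.

We need two known results. The first is the mean value inequality [13, Theorem 3.49 and Corollary 3.50].

**Proposition 1.** *Let $g$ be a continuous function on an Asplund space, and let $u\ne w$. For all $s<g(w)-g(u)$ and $\varepsilon>0$ there exist $z\in[u;w]+\varepsilon B$ and $\zeta\in\hat\partial g(z)$ with $\zeta(w-u)>s$.*

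The second goes back to Alexandroff. All (co)homology has integer coefficients.

**Proposition 2.** *Let $Z\subset\mathbb R^d$ be compact and $1\le k\le d$. If $H_{k-1}(U,U\setminus Z)=0$ for every open $U\subset\mathbb R^d$, then $\dim Z\le d-k$.*

Indeed, by duality [5, Chapter VIII, §7] this group is isomorphic to the Čech cohomology group with compact supports $\check H_c^{d-k+1}(U\cap Z)$. The vanishing of all these groups means that the cohomological dimension of $Z$ is at most $d-k$. For finite-dimensional compacta that dimension equals $\dim Z$; see [6, Section 1].

## 2. The main result

Let $\mathbb X$ be an Asplund space and let $f_\gamma:\mathbb X\to\mathbb R$ $(\gamma\in\Gamma)$ be a nonempty family of continuous functions. Its supremum $f$ is lower semicontinuous and may take the value $+\infty$.

For a nonempty finite $\mathcal T\subset\Gamma$, put $f_{\mathcal T}=\max_{\gamma\in\mathcal T}f_\gamma$ and
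$$C_{\mathcal T}(x)=\bigcap_{\varepsilon>0}\operatorname{cl}^{w^*}\operatorname{co}\bigcup_{\gamma\in\mathcal T,\ y\in x+\varepsilon B}\hat\partial f_\gamma(y).\tag{2.1}$$
Call $\mathcal T$ *tied at $x$* if $f_\gamma(x)=f_{\mathcal T}(x)$ for all $\gamma\in\mathcal T$. For $k\in\mathbb N$ and $f(\hat x)<+\infty$, define
$$R_k^\varkappa(\hat x)=\bigcup_{\substack{x\in\hat x+\varkappa B,\ \#\mathcal T\le k,\ \mathcal T\text{ tied at }x,\\ |f_{\mathcal T}(x)-f(\hat x)|\le\varkappa}}C_{\mathcal T}(x),\qquad R_k(\hat x)=\bigcap_{\varkappa>0}\operatorname{cl}R_k^\varkappa(\hat x).\tag{2.2}$$

The set $R_k(\hat x)$ is the right-hand side of [10, (2.11)] with two changes: at most $k$ indices are allowed, and the outer closure is taken in norm. The points where $k$ indices do not suffice form the set
$$E_k=\{x\in\mathbb X\mid f(x)<+\infty,\ \hat\partial f(x)\not\subset R_k(x)\}.$$

**Theorem 1.** *Let $f$ be the supremum of an arbitrary family of continuous real functions on an Asplund space $\mathbb X$.*

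(a) *Let $\xi\in\hat\partial f(\hat x)$. Suppose that, for some surface $S$ of codimension $m$ through $\hat x$,*
$$f(x)\le f(\hat x)+\xi(x-\hat x)+o(\|x-\hat x\|)\qquad(x\in S).\tag{2.3}$$
*Then $\xi\in R_{m+1}(\hat x)$.*

(b) *Let $\mathbb X$ be separable and $k\in\mathbb N$. Then $E_k$ is covered by countably many $Z_{k-1}$-sets. For each polyhedron $P$ with $\dim P\le k-1$, the maps that miss $E_k$ are residual in $C(P,\mathbb X)$. If $\mathbb X=\mathbb R^d$ and $k\le d$, then*
$$\dim E_k\le d-k.\tag{2.4}$$

(c) *For all $d\ge3$ and $\varepsilon>0$, there is a finite family of Lipschitz functions on $\mathbb R^d$ such that*
$$\dim_HE_k>d-1-\varepsilon\quad\text{for every }k\le d-1.$$

The proof is given in Section 3. We first comment on the statement.

**Remark 1.** If all the $f_\gamma$ are $C^1$, then $C_{\mathcal T}(x)=\operatorname{co}\{f'_\gamma(x)\mid\gamma\in\mathcal T\}$. In this case $\xi\in R_k(\hat x)$ means the following. For each $\varepsilon>0$ there are a single point $x\in\hat x+\varepsilon B$, indices $\gamma_1,\dots,\gamma_k$, and convex weights $\alpha_i$ with
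$$f_{\gamma_1}(x)=\dots=f_{\gamma_k}(x),\qquad|f_{\gamma_1}(x)-f(\hat x)|\le\varepsilon,\qquad\Big\|\xi-\sum_{i=1}^k\alpha_if'_{\gamma_i}(x)\Big\|\le\varepsilon.$$
No uniformity in $\gamma$ is assumed. For such families Proposition 1 follows from the Lagrange theorem, so (a) holds in every Banach space.

**Remark 2.** In $\mathbb R^d$ one may always take $S=\{\hat x\}$ and $m=d$. Hence $E_{d+1}=\varnothing$, which recovers the finite-dimensional case of [10, (2.11)] with the Carathéodory bound.

If the restriction of $f$ to a $C^1$ submanifold of codimension $m$ is differentiable at $\hat x$, then every $\xi\in\hat\partial f(\hat x)$ satisfies (2.3). Thus $m+1$ indices suffice at $\hat x$. In $\mathbb R^d$ this applies almost everywhere on any such submanifold on which $f$ is locally Lipschitz.

**Remark 3.** Part (b) trades solutions for multipliers. Suppose that the local minimizers of $f$ in $\mathbb R^d$, with finite values, form a set of covering dimension $n\ge1$, however irregular. By (2.4) this set is not contained in $E_{d-n+1}$. So some minimizer satisfies the necessary condition $0\in R_{d-n+1}(\hat x)$.

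**Remark 4.** The bounds in (a) and (b) are sharp. Let $p_0,\dots,p_k$ be the vertices of a regular simplex in $\mathbb R^k$ centered at the origin. Put $f_i(y,z)=p_iy$ on $\mathbb R^k\times\mathbb R^{d-k}$. At each point of $\{0\}\times\mathbb R^{d-k}$, the subgradient $0$ needs all $k+1$ indices.

In infinite dimensions, $E_k$ may be nonempty for all $k$. For $f_n(x)=x_n$ on $\ell_2$, the function $f$ attains its minimum on the cone of nonpositive sequences. All elements of $R_k$ have norm at least $k^{-1/2}$, so this cone lies in every $E_k$.

**Remark 5.** The dimension of $\hat\partial f(\hat x)$ cannot replace $m$ in (a). The maximum of the four functions $\min(\pm x_1,\pm x_2)$ is $\min(|x_1|,|x_2|)$. Here $\hat\partial f(0)=\{0\}$, but $0\notin R_1(0)$.

For nonsmooth data one must also count indices rather than subgradients. Take the $p_i$ of Remark 4 with $k=d$, and put $f_\gamma(x)=\min_ip_i(x-\gamma)$ for $\gamma\in\mathbb R^d$. Then $f\equiv0$, and every Fréchet subgradient of every $f_\gamma$ is one of the $p_i$. So $d+1$ subgradients are needed at each point.

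**Remark 6.** Continuity cannot be weakened to lower semicontinuity. For $\gamma\in\mathbb R$, let $f_\gamma(x)=x-\gamma$ if $x<\gamma$ and $f_\gamma(x)=-1$ otherwise. Then $f\equiv0$, while $R_k\equiv\{1\}$.

The Asplund assumption cannot be dropped from (b), even for linear functions. On $C[0;1]$, take $f_\gamma(x)=x(\gamma)$ with rational $\gamma$. A generic $x$ attains its maximum only at irrational points. The corresponding Dirac measures are subgradients of $f$ at distance $2$ from all convex combinations of the $f_\gamma$.

**Remark 7.** The set $E_1$ may have positive measure even for smooth data. Let $F\subset\mathbb R$ be any closed nowhere dense set. For each $\gamma\notin F$, choose $\gamma'>\gamma$ with $[\gamma;\gamma']\cap F=\varnothing$. Take a smooth $f_\gamma$ that equals $x-\gamma$ for $x\le\gamma$, equals $-1$ for $x\ge\gamma'$, and satisfies $|f_\gamma'|\ge1$ wherever $|f_\gamma|\le1/2$. Then $f\ge0$, $f=0$ on $F$, and $F\subset E_1$.

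The closest earlier results known to us are the following.

- The convex estimates [11, Theorem 3.2] and [14, Theorem 3.1], and the nonconvex estimates [15, Theorem 3.8] and [10, Theorem 1], hold at every point. Apart from the Carathéodory theorem, they give no bound on the number of indices. The nonconvex ones have an outer weak\* closure.
- For convex and semiconvex functions, the points where the subdifferential has dimension at least $k$ form a rectifiable set of codimension $k$ [2; 3; 17]. Part (b) is a counterpart for general suprema, and (c) shows that rectifiability is lost.
- Generic differentiability of envelopes of equidifferentiable families [8] corresponds to the case $k=1$.
- For finitely many smooth functions in general position, the number of active functions at a critical point enters its Morse index [1]. Step 2 below may be viewed as a version of this relation without finiteness, smoothness, or general position.

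## 3. The proof of Theorem 1

**Step 0.** Subtract from all the $f_\gamma$ one continuous affine function with linear part $\xi_0$. This preserves ties and translates $\hat\partial f$ and $C_{\mathcal T}$ by $-\xi_0$. Moreover, the new set $R_k^{\varkappa'}(\hat x)$ with $\varkappa'=\varkappa/(1+\|\xi_0\|)$ lies in the old set $R_k^\varkappa(\hat x)-\xi_0$. By symmetry, $R_k(\hat x)$ is translated by $-\xi_0$ as well.

In Steps 1 and 2 we fix $k\in\mathbb N$, a closed set $\Omega\subset\mathbb X$, and numbers $a<b$ and $c>0$. We assume that
$$C_{\mathcal T}(x)\cap cB^*=\varnothing\quad\text{whenever } x\in\Omega,\ \#\mathcal T\le k,\ \mathcal T\text{ is tied at }x,\ a\le f_{\mathcal T}(x)\le b.\tag{3.1}$$

**Step 1.** *Let $1\le\#\mathcal T\le k$. There is a continuous flow $\Phi_{\mathcal T}:[0;\infty)\times\mathbb X\to\mathbb X$ of speed at most $1$ such that*
$$f_{\mathcal T}(\Phi_{\mathcal T}(s,y))\ge\min\{f_{\mathcal T}(y)+cs,\ b\}\tag{3.2}$$
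*whenever $f_{\mathcal T}(y)\ge a$ and $\Phi_{\mathcal T}([0;s],y)\subset\Omega$.*

Consider the closed set $\Sigma=\{x\in\Omega\mid a\le f_{\mathcal T}(x)\le b\}$ and fix $x\in\Sigma$. The set $\mathcal T_x=\{\gamma\in\mathcal T\mid f_\gamma(x)=f_{\mathcal T}(x)\}$ is tied at $x$. By (3.1), $C_{\mathcal T_x}(x)$ misses the weak\* compact set $cB^*$. Hence one of the nested weak\* closed convex sets in (2.1) misses it too. The separation theorem gives a unit vector $v_x\in\mathbb X$ and an open ball $U_x$ around $x$ such that
$$\zeta v_x>c\quad\text{for all }\gamma\in\mathcal T_x,\ y\in U_x,\ \zeta\in\hat\partial f_\gamma(y).$$
By continuity we may shrink $U_x$ so that $f_{\mathcal T}=f_{\mathcal T_x}$ on it.

Let $s>0$ and $y,\,y+sv_x\in U_x$. Suppose that $f_\gamma(y)-f_\gamma(y+sv_x)>-cs$ for some $\gamma\in\mathcal T_x$. Then Proposition 1, with $u=y+sv_x$ and $w=y$, gives a subgradient $\zeta$ of $f_\gamma$ at a point of $U_x$ with $\zeta v_x<c$. This is impossible, so
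$$f_{\mathcal T}(y+sv_x)\ge f_{\mathcal T}(y)+cs\qquad(s\ge0;\ y,\,y+sv_x\in U_x).\tag{3.3}$$

The balls $U_x$ and the set $\mathbb X\setminus\Sigma$ form an open cover of $\mathbb X$. Take a locally finite partition of unity by locally Lipschitz functions whose closed supports refine this cover. Discard the functions supported in $\mathbb X\setminus\Sigma$. Each remaining function $\theta_i$ is supported in some $U_{x_i}$. Put
$$W=\sum_i\theta_iv_{x_i},\qquad\theta=\sum_i\theta_i.$$
Then $\theta=1$ on $\Sigma$. The field $W$ is locally Lipschitz and $\|W\|\le1$, so it generates a global continuous flow $\Phi_{\mathcal T}$.

Let $y(\cdot)$ be a trajectory and $s_0\ge0$. Let $I$ be the finite set of those $i$ for which $y(s_0)\in\operatorname{supp}\theta_i$. Some ball around $y(s_0)$ lies in all the $U_{x_i}$ $(i\in I)$ and meets no other support. For $s>s_0$ close to $s_0$,
$$y(s)=y(s_0)+\sum_{i\in I}\tau_iv_{x_i},\qquad\tau_i=\int_{s_0}^s\theta_i(y(\tau))\,d\tau\ge0,$$
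and all the partial sums stay in this ball. Applying (3.3) once for each $i\in I$, we get
$$f_{\mathcal T}(y(s))\ge f_{\mathcal T}(y(s_0))+c\int_{s_0}^s\theta(y(\tau))\,d\tau.$$
By continuity, this inequality extends to all $s\ge s_0\ge0$. In particular, $f_{\mathcal T}$ does not decrease along trajectories.

Now take $y$ and $s$ as in (3.2). If the final value of $f_{\mathcal T}$ is less than $b$, the trajectory has stayed in $\Sigma$, where $\theta=1$. This proves (3.2).

**Step 2.** *Let $P$ be a polyhedron with $\dim P\le k-1$, and let $t>0$. Let continuous maps $p:P\to\mathbb X$ and $\lambda:P\to\mathbb R$ satisfy*
$$p(P)+tB\subset\Omega,\qquad a\le\lambda<f\circ p.$$
*Then there is a continuous map $q:P\to\mathbb X$ with*
$$\|q(z)-p(z)\|\le t,\qquad f(q(z))\ge\min\{\lambda(z)+ct,\ b\}\qquad(z\in P).\tag{3.4}$$

The open sets $\{f_\gamma\circ p>\lambda\}$ cover $P$. Triangulate $P$ so finely that the closed star of each vertex $e$ lies in one of them, with index $\gamma_e$. For a simplex $\sigma$, put
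$$\mathcal T(\sigma)=\{\gamma_e\mid e\text{ is a vertex of }\sigma\}.$$
Since $\dim P\le k-1$, this set has at most $k$ elements, and Step 1 applies to it.

The vertices of the barycentric subdivision correspond to the simplices $\sigma$. Let $\beta_\sigma:P\to[0;1]$ be the associated barycentric coordinates. They are continuous and sum to $1$. For each $z$, the simplices with $\beta_\sigma(z)>0$ form a chain under inclusion, and $z$ lies in the largest of them.

List all the simplices $\sigma_1,\dots,\sigma_J$ in order of nondecreasing dimension. Define
$$q_0=p,\qquad q_j(z)=\Phi_{\mathcal T(\sigma_j)}\big(t\beta_{\sigma_j}(z),\,q_{j-1}(z)\big),\qquad q=q_J.$$
The map $q$ is continuous. The total time is $t$, so the whole path from $p(z)$ to $q(z)$ stays in $p(z)+tB\subset\Omega$.

Fix $z$ and let $\sigma^1\subset\dots\subset\sigma^l$ be its chain. Only the flows of these simplices move the point, and they act in this order. Denote the successive positions by $y_0=p(z),y_1,\dots,y_l=q(z)$.

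The point $z$ lies in the closed star of each vertex of $\sigma^1$, so $f_{\mathcal T(\sigma^1)}(y_0)>\lambda(z)\ge a$. Further, $\mathcal T(\sigma^j)\subset\mathcal T(\sigma^{j+1})$, so $f_{\mathcal T(\sigma^{j+1})}\ge f_{\mathcal T(\sigma^j)}$ everywhere. Hence (3.2) gives, by induction on $j$,
$$f_{\mathcal T(\sigma^j)}(y_j)\ge\min\Big\{\lambda(z)+ct\sum_{i\le j}\beta_{\sigma^i}(z),\ b\Big\}\ge a.$$
For $j=l$ this yields (3.4).

**Step 3.** We prove (a). By Step 0 and a translation, assume that $\hat x=0$, $f(0)=0$, and $\xi=0$. Suppose that $0\notin R_{m+1}(0)$. Then, for some $\varkappa,c>0$, condition (3.1) holds with $k=m+1$, $\Omega=\varkappa B$, $a=-\varkappa$, and $b=\varkappa$.

In the notation of (1.1), let $\pi_L$ and $\pi_V$ be the projections associated with $\mathbb X=V\oplus L$. Put $M=1+\|\pi_L\|+C\|\pi_V\|$. For small $t>0$, take
$$P=L\cap MtB,\qquad p(z)=z,\qquad\lambda\equiv-ct/2.$$
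The set $P$ is a polyhedron of dimension $m$. Since $0\in\hat\partial f(0)$, we have $f>\lambda$ on $P$ when $t$ is small. For such $t$, Step 2 gives a continuous $q$ with $\|q(z)-z\|\le t$ and $f(q(z))\ge ct/2$.

For $z\in P$ we have $\|\pi_Vq(z)\|=\|\pi_V(q(z)-z)\|\le\|\pi_V\|t$. Therefore, for small $t$, the map
$$z\mapsto\pi_L(z-q(z))+\psi(\pi_Vq(z))$$
is well defined, is continuous, and sends $P$ into $P$. By the Brouwer theorem it has a fixed point $z$. There $\pi_Lq(z)=\psi(\pi_Vq(z))$, that is, $q(z)\in S$.

So for every small $t$ there is a point of $S$ of norm at most $(M+1)t$ at which $f\ge ct/2$. This contradicts (2.3).

**Step 4.** We turn to (b) and first construct a countable cover of $E_k$. Fix countable dense sets $D\subset\mathbb X$ and $D^*\subset\mathbb X^*$.

Consider tuples $(\xi_0,x_0,r,a,b,c,\delta)$, where $\xi_0\in D^*$, $x_0\in D$, the remaining entries are rational, $a<b$, and $r,c,\delta>0$. Call a tuple *admissible* if the family $f_\gamma-\xi_0$ satisfies (3.1) with $\Omega=x_0+2rB$. For an admissible tuple put $g=f-\xi_0$. Let $Z$ be the set of all $x\in x_0+rB$ such that
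$$a+\delta\le g(x)\le b-\delta,\qquad g(y)\ge g(x)-\frac c2\|y-x\|\quad\text{for all }y\in\Omega.\tag{3.5}$$

The set $Z$ is closed. Indeed, let $x_n\in Z$ converge to $x$. Then $\limsup g(x_n)\le g(x)$ by (3.5), and $g(x)\le\liminf g(x_n)$ by lower semicontinuity. So $g(x_n)\to g(x)$, and (3.5) passes to the limit.

These countably many sets cover $E_k$. To see this, let $\xi\in\hat\partial f(\hat x)\setminus R_k(\hat x)$. Choose $\varkappa>0$ and a rational $c>0$ such that $R_k^\varkappa(\hat x)$ misses $\xi+2cB^*$. Choose $\xi_0\in D^*$ with $\|\xi_0-\xi\|<c/4$.

By Step 0, the family $f_\gamma-\xi_0$ satisfies (3.1) as soon as $\Omega$ lies in a sufficiently small neighborhood of $\hat x$ and $a,b$ are close to $g(\hat x)$. Since $\xi-\xi_0\in\hat\partial g(\hat x)$, we also have $g(y)\ge g(\hat x)-\frac c2\|y-\hat x\|$ near $\hat x$. It remains to take rationals $a<g(\hat x)<b$ close to $g(\hat x)$, then small rationals $\delta$ and $r$, and finally $x_0\in D\cap(\hat x+rB)$. The resulting tuple is admissible, and its set $Z$ contains $\hat x$.

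**Step 5.** We show that each nonempty set $Z$ from Step 4 is a $Z_{k-1}$-set. The function
$$\varphi(y)=\sup_{x\in Z}\Big(g(x)-\frac c2\|y-x\|\Big)$$
is $c/2$-Lipschitz. By (3.5), $\varphi\le b-\delta$ on $\mathbb X$, $\varphi\le g$ on $\Omega$, and $\varphi=g$ on $Z$.

Let $P$ be a polyhedron with $\dim P\le k-1$, and let $p:P\to\mathbb X$ be continuous. Take any $t>0$ with $4t<r$ and $2ct<\delta$. Put $h(z)=\operatorname{dist}(p(z),Z)$. In a sufficiently fine triangulation, the simplices that meet $\{h\le2t\}$ form a subpolyhedron $P'$ on which $h<3t$. If $P'$ is empty, then $p$ already misses $Z$.

Otherwise put $\lambda=\varphi\circ p-ct/4$ on $P'$. Then $p(P')+tB\subset\Omega$ and
$$a\le a+\delta-\frac{3ct}2-\frac{ct}4\le\lambda<g\circ p,\qquad\lambda+ct\le b.$$
Apply Step 2 to the family $f_\gamma-\xi_0$. It gives a continuous $q:P'\to\mathbb X$ with $\|q-p\|\le t$ and
$$g(q(z))\ge\varphi(p(z))+\frac{3ct}4\ge\varphi(q(z))+\frac{ct}4.$$
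Since $g=\varphi$ on $Z$, the map $q$ misses $Z$.

Take a continuous $\chi:P\to[0;1]$ that equals $1$ on $\{h\le t\}$ and $0$ on $\{h\ge2t\}$. Define $\tilde p=p+\chi(q-p)$ on $P'$ and $\tilde p=p$ elsewhere. This map is continuous, and $\|\tilde p-p\|\le t$. Where $h\le t$, it coincides with $q$. Where $h>t$, a displacement of at most $t$ cannot reach $Z$. So $\tilde p$ misses $Z$. As $t$ is arbitrarily small, $Z$ is a $Z_{k-1}$-set.

For each of our sets $Z$, the maps that miss it form an open dense subset of $C(P,\mathbb X)$. Hence the maps that miss $E_k$ are residual.

Now let $\mathbb X=\mathbb R^d$ and $k\le d$; then $Z$ is compact. Let $U$ be open. Every class in $H_{k-1}(U,U\setminus Z)$ is carried by a map $p:(P,P_0)\to(U,U\setminus Z)$ of a polyhedral pair with $\dim P\le k-1$. By compactness, each map sufficiently close to $p$ is linearly homotopic to $p$ as a map of pairs. One such map misses $Z$, so the class is zero. Proposition 2 gives $\dim Z\le d-k$. The countable sum theorem and the subspace theorem [7] now yield (2.4).

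**Step 6.** It remains to prove (c). Since $E_{d-1}\subset E_k$ for $k\le d-1$, it suffices to treat $E_n$ with $n=d-1$.

Fix an integer $r\ge2$ and put $N=n+r$. Consider the linear forms
$$\ell_j(y)=\sum_{i=1}^nj^{\,i-1}y_i\qquad(y\in\mathbb R^n,\ 1\le j\le N).$$
Any $n$ of them are linearly independent. Write $\ell=(\ell_1,\dots,\ell_N)$. Choose an integer $r\times N$ matrix $A$ of rank $r$ whose kernel is $\ell(\mathbb R^n)$.

For integers $Q\ge1$ and $\nu>Q+1$, put
$$F=\Big\{\sum_{i\ge1}\nu^{-i}e_i\ \Big|\ e_i\in\{0,\dots,Q\}^n\Big\},\qquad F_j=\ell_j(F).$$
The compact set $F$ is self-similar with disjoint pieces, so $\dim_HF=n\log(Q+1)/\log\nu$. For each $w\in F_1\times\dots\times F_N$ we can write
$$Aw=\sum_{i\ge1}\nu^{-i}z_i,\qquad z_i\in\mathbb Z^r,\quad|z_i|\le R:=C_1Q.\tag{3.6}$$
Here $|\cdot|$ is the Euclidean norm, and $C_1\ge1$ depends only on $n$ and $r$.

Next we find a direction that these vectors avoid. Let $0<\delta<1/2$ and $z\in\mathbb Z^r\setminus\{0\}$. The unit vectors $u$ with $\operatorname{dist}(z,\mathbb Ru)<\delta$ have spherical measure $O((\delta/|z|)^{r-1})$. The sum of these measures over $0<|z|\le R$ is $O(\delta^{r-1}R)$. Take $\delta=c_1R^{-1/(r-1)}$ with a small constant $c_1=c_1(r)$. Then some unit vector $u$ satisfies
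$$\operatorname{dist}(z,\mathbb Ru)\ge\delta\qquad(z\in\mathbb Z^r,\ 0<|z|\le R).$$

Now fix $\nu=\lceil2R/\delta\rceil+1$. If $z_i$ is the first nonzero digit in (3.6), then
$$|\nu^iAw-z_i|\le\frac R{\nu-1}\le\frac\delta2.$$
So $\nu^iAw$ has norm at most $2R$ and lies at distance at least $\delta/2$ from $\mathbb Ru$. With $\mu=\delta/(4R)$, we obtain
$$\operatorname{dist}(Aw,\mathbb Ru)\ge\mu|Aw|\qquad(w\in F_1\times\dots\times F_N).\tag{3.7}$$
This inequality is trivial when all the digits vanish.

Choose $\vartheta\in\mathbb R^N$ with $A\vartheta=u$. Let $\|A\|$ be the operator norm from the maximum norm to the Euclidean one, and put $M=\|A\|(1+1/\mu)$. On $\mathbb R^n\times\mathbb R$ define the Lipschitz functions
$$f_j(y,s)=s+M\operatorname{dist}(\ell_j(y)-\vartheta_js,\ F_j)\qquad(1\le j\le N).$$

We claim that their maximum $f$ is nonnegative. Fix $(y,s)$. Let $\rho$ be the largest of the $N$ distances, and let $w_j\in F_j$ be nearest points. Since $A(\ell(y)-s\vartheta)=-su$, we have $|Aw+su|\le\|A\|\rho$. By (3.7), $|Aw|\le\|A\|\rho/\mu$, and therefore $|s|\le M\rho$. Thus $f(y,s)=s+M\rho\ge0$. As $f$ vanishes on $F\times\{0\}$, zero is a Fréchet subgradient of $f$ at every point of this set.

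On the other hand, let $\#\mathcal T\le n$. There is $y_{\mathcal T}\in\mathbb R^n$ with $\ell_j(y_{\mathcal T})=\vartheta_j$ for all $j\in\mathcal T$. For $v_{\mathcal T}=(y_{\mathcal T},1)$ we have
$$f_j(x+\tau v_{\mathcal T})=f_j(x)+\tau\qquad(x\in\mathbb R^d,\ \tau\in\mathbb R,\ j\in\mathcal T).$$
Hence $\zeta v_{\mathcal T}=1$ for all $\zeta\in C_{\mathcal T}(x)$. There are only finitely many sets $\mathcal T$, so $0\notin R_n(x)$ for every $x$. Consequently, $F\times\{0\}\subset E_n$.

Finally, $\nu$ is of order $Q^{r/(r-1)}$, so $\dim_HF\to n(r-1)/r$ as $Q\to\infty$. Choosing first $r$ and then $Q$ large gives $\dim_HF>d-1-\varepsilon$. This completes the proof of the theorem. $\square$

## 4. Conclusion

For families of continuous functions on an Asplund space, the number of indices in the nonconvex estimate of [10] is bounded by one plus the codimension of any surface along which the subgradient is a derivative. In separable Asplund spaces, $k$ indices suffice outside a set of topological codimension $k$, whatever the family. In $\mathbb R^d$ this extends the Anderson–Klee phase rule to arbitrary continuous families in terms of the covering dimension, and the Hausdorff dimension cannot be used instead.

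Two questions are left open. We do not know whether Theorem 1(b) has a version in nonseparable Asplund spaces. Nor do we know whether every countable union of $Z_{k-1}$-sets is contained in $E_k$ for some family.
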